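\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ot}{\widetilde O}
\newcommand{\sm}{\mathbf s}
\newcommand{\cG}{\mathcal G}
\newcommand{\tA}{\mathtt A}
\newcommand{\tC}{\mathtt C}
\newcommand{\tG}{\mathtt G}
\newcommand{\tT}{\mathtt T}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Optimality regions of random alignments]{Optimality regions of random alignments:\\ an exact exponent above one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimality regions, sequence alignment, Brownian last passage percolation, near ties.}
\subjclass[2020]{60K35, 60C05}

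\begin{abstract}
We count optimality regions for two independent uniform DNA words of lengths $n$ and $n+\lfloor n^a\rfloor$. Gaps are placed only in the shorter word, and the varying parameter is the reward of an A or T match relative to a C or G match. For every $a$ in a small interval $(1/2,a_0)$, the number of regions is $n^{(5+a)/11+o(1)}$, in probability and in expectation. The exponent exceeds $1/2$, so the square root law proposed for random words fails in this scoring scheme. The original conjecture, for equal lengths and a varying gap penalty, is not settled here.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Optimality regions}
The best alignment of two words depends on the rewards and penalties used to score it. As these vary, the parameter space splits into \emph{optimality regions}. For two words of length $n$, with one penalty for mismatches and one for gaps, there are $O(n^{2/3})$ regions \cite{GBN}. This order is attained over unbounded alphabets \cite{FSS} and over two letters \cite{V}.

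Less is known for random words. On the basis of simulations, Fern\'andez-Baca, Sepp\"al\"ainen and Slutzki \cite{FSS} conjectured that the expected number of regions has order $\sqrt n$. Georgiou and Ortmann \cite{GO} treated the question as one of last passage percolation. They obtained upper bounds near the soft edge, where the ratio of the two lengths is close to the size of the alphabet.

This article determines the growth exponent in a related model, with a fixed alphabet, nearly equal lengths and one effective parameter. The exponent comes from the Kardar--Parisi--Zhang (KPZ) exponent $1/3$, and it is larger than $1/2$. We know of no earlier alignment model with i.i.d.\ letters and one effective parameter in which the order $\sqrt n$ has been shown to be exceeded.

\subsection{The alignment model}
Fix $a\in(1/2,3/4)$ and put
\[
D=\lfloor n^a\rfloor,\qquad w=n/D .
\]
Let $X=X_1\dots X_{n+D}$ and $Y=Y_1\dots Y_n$ have independent letters, uniform on $\{\tA,\tC,\tG,\tT\}$. We consider the alignments with the smallest possible number of gaps, namely $D$. These are the alignments selected by a large enough gap penalty.

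Such an \emph{alignment} is a lattice path $\gamma$ from $(0,0)$ to $(n,D)$. The step $(i-1,r)\to(i,r)$ pairs $Y_i$ with $X_{i+r}$, and we say that it uses \emph{lane} $r$ in \emph{column} $i$. The step $(i,r)\to(i,r+1)$ skips $X_{i+r+1}$. The \emph{summary} of $\gamma$ is $\sm(\gamma)=(z,v)$, where $z$ counts matches of $\tC$ or $\tG$ and $v$ counts matches of $\tA$ or $\tT$. The \emph{score} is
\[
z+tv,\qquad 0<t<1 .
\]
Adding a mismatch penalty $\alpha\ge0$ only replaces $t$ by $(t+\alpha)/(1+\alpha)$. So, as in \cite{GBN,GO}, a scheme with two parameters reduces to one parameter.

Call $t$ \emph{critical} if two optimal alignments have different summaries. Critical values are rational. The number $R_n$ of optimality regions is one more than the number of critical values in $(0,1)$. The argument of \cite{GBN} gives $R_n=O(n^{2/3})$ for all words.

\subsection{Near ties}
On a short stretch, the lanes behave like independent Brownian motions, as in other thin rectangles \cite{GW,BM}. The whole rectangle is too large for such an approximation to locate the optimal path. We therefore estimate the probability of a near tie in a slab with \emph{arbitrary} boundary data, and then deduce a count of near ties along every almost optimal path. Changing a few letters converts near ties into exact ties, and conversely.

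Near ties of point-to-point Brownian geodesics were studied by Ganguly and Hammond \cite{GH}, and geodesic switches under resampling by Bhatia \cite{Bh}. Our main tool is a scaling identity, inspired by the statistical tilt symmetry of directed polymers \cite{HF}. Lemma \ref{lem:par} is related to Hammond's work on disjoint geodesics \cite{Ham}, and it exploits the negative Tracy--Widom mean as in \cite{BSS}. Lemma \ref{lem:noise} is a Gaussian perturbation argument in the spirit of \cite{Ch}. Random letter changes for alignments with gaps in one word appear in \cite{HM}. Local modifications were used in \cite{KRS} to create ties at special parameter values in first passage percolation.

\subsection{Outline}
Section \ref{sec:res} states the results. Section \ref{sec:B} concerns Brownian last passage percolation only. Section \ref{sec:W} contains the coupling with the words and the letter changes. The theorems are proved in Section \ref{sec:P}.

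\subsection{Notation}
The symbol $\Ot(x)$ denotes a quantity bounded in absolute value by $x(\log n)^C$ for some constant $C$. A probability is \emph{negligible} if it is smaller than every power of $1/n$. The complementary event then holds \emph{with overwhelming probability} (w.o.p.). Union bounds over polynomially many events are used without comment. All estimates are for large $n$ and are uniform in $t$.

\section{Results}\label{sec:res}

\begin{theorem}\label{thm:main}
There is $a_0>1/2$ with the following property. Let $a\in(1/2,a_0)$ and $\rho=(5+a)/11$. In the model above, for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\P\{R_n\ge n^{\rho-\varepsilon}\}=1,
\qquad\text{and}\qquad
\E R_n\le n^{\rho+\varepsilon}\ \text{ for large }n .
\]
In particular $\E R_n=n^{\rho+o(1)}$ with $\rho>1/2$.
\end{theorem}

The theorem follows from a description of the critical values by the size of their denominators. Fractions are always in lowest terms.

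\begin{theorem}\label{thm:den}
Let $a\in(1/2,3/4)$, $0<\lambda\le10^{-6}$, $L=n^\lambda$ and $\varepsilon>0$. For large $n$:
\begin{enumerate}
\item Every $p/q\in(0,1)$ with $q\le n^{-\varepsilon}\sqrt{wL}$ satisfies
\[
\P\{p/q\text{ is not critical}\}\le n^{\varepsilon}\,wL^{11/6}/D .
\]
\item The expected number of critical values $p/q\in(0,1)$ with $q\ge\sqrt{wL}$ is at most $n^\varepsilon DL^{-5/6}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent has a simple explanation. Two competing routes over $wL$ columns differ by about $\sqrt w\,L^{1/3}$ in score and by about $\sqrt w\,L^{1/2}$ in $v$. Their summaries therefore differ by a prescribed vector with probability about $w^{-1}L^{-5/6}$. There are $D/L$ places where this can happen. Hence the roughly $wL$ fractions with denominator up to $\sqrt{wL}$ are critical as long as $L^{11/6}\le D/w$.
\end{remark}

\begin{remark}
The proof gives $a_0=1/2+10^{-7}$, and this value has not been optimised. The restriction comes from the Gaussian approximation. We expect the formula to hold for all $a\in(1/2,1)$. The same heuristic predicts $n^{6/11}$ regions, and not $\sqrt n$, in the setting of \cite{FSS}. Neither prediction is proved here.
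\end{remark}

\section{Near ties in Brownian last passage percolation}\label{sec:B}

Fix $\lambda$ as in Theorem \ref{thm:den} and a small $\sigma\in(0,1/100)$. Put
\[
L=n^\lambda,\qquad k=\lceil L^{\sigma/8}\rceil,\qquad \eta=L^{-10},
\]
and choose $S\in[L^{1000},2L^{1000})$ so that $D/S$ is a power of two.

Let $B_r,B'_r$, $r\in\Z$, be independent standard Brownian motions. A \emph{path} is a nondecreasing function $\pi:[x,y]\to\Z$, whose values are called lanes. Its \emph{length} is $\ell=y-x$, its \emph{rise} is $d=\pi(y)-\pi(x)$, and its \emph{slope} is $d/\ell$. Define
\[
H(\pi)=\int_x^y dB_{\pi(u)}(u),\qquad H'(\pi)=\int_x^y dB'_{\pi(u)}(u),\qquad \bar H(\pi)=H(\pi)-\ell-d .
\]
Let $G$ be the maximum of $H$ over paths with given endpoints. The \emph{deficit} of $\pi$ is $G-H(\pi)$. Let $\dist(\pi,\pi')$ be the Lebesgue measure of $\{\pi\ne\pi'\}$. Two paths \emph{meet} in an interval if they agree on a subset of it of positive measure. Otherwise they are \emph{disjoint} there. All times and lanes below are $O(n)$.

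\subsection{Regularity of near-optimal paths}
By \cite{Bar,GTW}, $G$ has the law of $\sqrt\ell$ times the top eigenvalue of a GUE matrix of size $d+1$. Write this as
\[
G\overset{(d)}{=}\sqrt\ell\,\big(2\sqrt{d+1}+(d+1)^{-1/6}\zeta_d\big).
\]
By \cite{LR}, $\P\{|\zeta_d|>u\}\le Ce^{-u^{3/2}/C}$ uniformly in $d$. Moreover, $\E\zeta_d$ converges to the Tracy--Widom mean $-1.77\ldots$ \cite{TW}.

Take a union bound over times on a grid of mesh $n^{-3}$ and use the Brownian modulus of continuity. We get that w.o.p., for all endpoints at once,
\begin{equation}\label{eq:one}
G=2\sqrt{\ell d}+\Ot\big(1+\ell^{1/2}(d+1)^{-1/6}\big).
\end{equation}
Since $2\sqrt{\ell d}-\ell-d=-(\sqrt\ell-\sqrt d)^2$, every path then satisfies
\begin{equation}\label{eq:up}
\bar H\le\Ot(1+\ell^{1/3}).
\end{equation}

Call a path \emph{regular} if on each subinterval of length $\ell\le L^4$ its rise is $\ell+\Ot(1+\ell^{2/3})$ and $\bar H=\Ot(1+\ell^{1/3})$. Statements about regular paths hold for any fixed choice of the logarithmic factors.

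\begin{lemma}\label{lem:reg}
W.o.p., every path of length $\ell_0\ge L^{1/2}$, slope $1+\Ot((\ell_0\wedge L^4)^{-1/3})$ and deficit at most $2$ is regular. It also satisfies $H'=\Ot(1+\ell^{1/2})$ on each subinterval of length $\ell\le L^4$.
\end{lemma}

\begin{proof}
Every subpath has deficit at most $2$. Bisect the time interval repeatedly. Suppose that a piece of length $\ell$ has slope $u\in[1/2,2]$ and that its halves have slopes $u\pm\theta$. By strict concavity of the square root, $\theta^2\ell$ is at most a constant times the sum of the deficit and the three errors in \eqref{eq:one}. These are $\Ot(\ell^{1/2})$, so $|\theta|\le1/4$ if $\ell$ exceeds a suitable power of $\log n$. The errors are then $\Ot(\ell^{1/3})$, so $\theta=\Ot(\ell^{-1/3})$.

Summing over generations shows inductively that the slopes stay in $[1/2,2]$, and that they are $1+\Ot(\ell^{-1/3})$ for $\ell\le L^4$. Any interval is a union of at most two pieces per generation and two remainders inside pieces of the last generation. This gives the bound on the rise. The bound on $\bar H$ then follows from \eqref{eq:one}.

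For $H'$ and $\ell\le1$, apply \eqref{eq:one} to $\pm B'$. For $\ell\ge1$ we use the Maurey--Pisier rotation argument \cite{Pi}. Fix grid endpoints and let $G_\theta$ be the maximum of $H_\theta=H\cos\theta+H'\sin\theta$. For almost every $\theta$, the derivative of $G_\theta$ is $\partial_\theta H_\theta$ evaluated at the maximiser. This is $N(0,\ell)$, because $\partial_\theta H_\theta$ is independent of $H_\theta$. By Jensen's inequality $|G_\theta-G_0|\le|\theta|\sqrt\ell\log n$ w.o.p. Take $\theta=\pm\ell^{-1/2}$. A path of bounded deficit with $G_0=\Ot(\ell)$ then has
\[
|H'|\le O(1/|\theta|)+\Ot(|\theta|\ell)+\Ot(\sqrt\ell)=\Ot(\sqrt\ell).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\mathcal P$ consist of the paths on an interval whose lanes at finitely many given times form a vector in a given finite set, which constrains both endpoints. Let $h$ be a deterministic function of that vector. Let $\pi$ maximise $h+H$ over $\mathcal P$, and put $N=\E\sup_{\mathcal P}|H|$. Then, with suprema over $\pi'\in\mathcal P$ within $\delta$ of the maximum,
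\[
\E\sup\sqrt{\dist(\pi,\pi')}\le\E\sup|H'(\pi')-H'(\pi)|\le3\sqrt{N\delta}.
\]
In particular the maximiser is a.s.\ unique, up to its values at jump times.
\end{lemma}

\begin{proof}
The process $H\pm\theta H'$ has the law of $\sqrt{1+\theta^2}H$. So adding $\pm\theta H'$ raises the expected maximum by at most $\theta^2N/2$. Since $\E H'(\pi)=0$, it raises it by at least $\theta\,\E\sup\pm(H'(\pi')-H'(\pi))-\delta$. Add the two inequalities and optimise over $\theta$. For the first bound, note that given $B$ the difference $H'(\pi')-H'(\pi)$ is $N(0,2\dist(\pi,\pi'))$.
\end{proof}

\subsection{Disjoint paths are not parallel}

\begin{lemma}\label{lem:par}
Let $J$ have length $\ell\in[L^{1/2},L^4]$, and let $x_0<\dots<x_k$ divide it into blocks of length $s=\ell/k$. W.o.p., for any two regular paths $\pi_1,\pi_2$ that are disjoint on $J$, the numbers $f_i=\pi_2(x_i)-\pi_1(x_i)$ satisfy
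\[
\max_{0<i<k}|f_{i+1}-2f_i+f_{i-1}|>s^{2/3}k^{-3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independent environments.} If the conclusion fails, then
\begin{equation}\label{eq:aff}
|f_i-f_0-i(f_1-f_0)|\le s^{2/3}/k\qquad\text{for all }i .
\end{equation}
Fix the four endpoints on $J$ and the value of $f_1$. Let $\mathcal P$ be the deterministic family of disjoint pairs with these data that satisfy \eqref{eq:aff}. Choose $\Theta=\Ot(\ell^{1/3})$ larger than the bounds on $\bar H$ in \eqref{eq:up} and in the definition of regularity. It suffices to show that w.o.p.\ $\bar H(\pi_1)+\bar H(\pi_2)<-2\Theta$ on $\mathcal P$.

The Gaussian processes $H(\pi_1)+H(\pi_2)$ and $H(\pi_1)+H'(\pi_2)$ on $\mathcal P$ both have variance $2\ell$, and the first has the larger covariances. By Slepian's inequality \cite{LT}, the first has the stochastically smaller supremum. So we may weigh $\pi_2$ with $B'$.

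In an offending pair, \eqref{eq:up} then forces each path to have centred weight at least $-3\Theta$. On each block its centred weight is therefore $O(\Theta)$, and by \eqref{eq:one} its rise lies in $[s/2,2s]$.

\emph{Step 2: there are few candidates for $\pi_1$.} Consider all paths with the endpoints of $\pi_1$ and $\bar H\ge-3\Theta$. Let $K\subset\mathbb R^k$ be the set of their vectors $u$, where $u_i$ is the rise on block $i$ minus $s$. The weight of such a path on block $i$ is $H_i=2s+u_i+O(\Theta)$.

Let $g_i$ be independent standard Gaussians and $\theta=\ell^{-1/3}$. By Brownian scaling, given $g$, the maximum of $\sum(1+\theta g_i)H_i$ over all paths has the law of a passage time of length $\ell'=s\sum(1+\theta g_i)^2$. If $d$ is the total rise, this maximum is at most $\ell'+d+\Ot(\ell^{1/3})$ w.o.p. For our paths the sum is at least
\[
\ell+d-3\Theta+\theta\sum g_i(2s+u_i)-\Ot(\theta k\Theta).
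\]
Comparing the two bounds gives $\sup_K\sum g_iu_i\le\Ot(\ell^{2/3})$ w.o.p. By Fubini's theorem, w.o.p.\ in $B$ the Gaussian width $\E_g\sup_K\sum g_iu_i$ is $\Ot(\ell^{2/3})$.

Sudakov's inequality \cite{LT} says that a set of Gaussian width $\omega$ has a Euclidean $r$-net of size $\exp(C\omega^2/r^2)$. So $K$ has a net of radius $s^{2/3}k^{1/4}$ and size $\exp\Ot(k^{5/6})$. Every point of $K$ is within $\ell^1$ distance $s^{2/3}k^{3/4}$ of a net point.

Put $\tau=s^{2/3}k^{-1/8}$. Track the lanes $\pi_1(x_i)$ by adding up the rises of the net point, and reset to the true lane whenever the error exceeds $\tau$. There are at most $k^{7/8}$ resets, each with $O(n)$ possible values. Together with \eqref{eq:aff}, this gives a $B$-measurable family of $\exp\Ot(k^{7/8})$ integer sequences $(y_i)$. One of them satisfies $|\pi_2(x_i)-y_i|\le2\tau$ for all $i$. We may discard sequences with an increment outside $[s/3,3s]$.

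\emph{Step 3: no candidate is good for $B'$.} Fix such a sequence and let $e=\lceil\tau^{3/2}\rceil$, which is $o(s)$. Let $M_i$ be the $B'$-passage time from $(x_{i-1}-e,y_{i-1}-e)$ to $(x_i+e,y_i+e)$, minus its leading term in \eqref{eq:one}.

Extend block $i$ of $\pi_2$ to these endpoints by two optimal paths. They have length $e$ and rise $e+O(\tau)$, so their centred weights are $\Ot(\tau^{1/2})$. Hence the centred weight of $\pi_2$ is at most
\[
\sum_iM_i+\Ot(ks^{1/3}k^{-1/16}).
\]
The negative Tracy--Widom mean gives $\E M_i\le-cs^{1/3}$. The $M_i$ with $i$ of a given parity are independent. W.o.p.\ all of the polynomially many possible $M_i$ are $\Ot(s^{1/3})$, so we may truncate them at that level. Hoeffding's inequality then gives $\sum M_i\le-cks^{1/3}/2$, except with probability $2\exp(-k/(\log n)^C)$. This survives the union bound over the sequences. Since $\Theta=\Ot(k^{1/3}s^{1/3})$, the centred weight of $\pi_2$ is below $-3\Theta$, a contradiction.
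\end{proof}

\subsection{A scaling identity}
A \emph{window} is a time interval of length $S$. A \emph{slab} is a time interval of length $T\in[L^{1/2},L^4]$, written as $[0,T]$ in local coordinates.

Lemma \ref{lem:reg} provides a constant $C_0$ such that the following holds w.o.p. Every path across a window, with deficit at most $2$ and rise within $S^{4/5}$ of $S$, has on each slab a rise within $T^{2/3}(\log n)^{C_0}$ of $T$. Call slab endpoints \emph{admissible} if their rise obeys this bound and their lanes lie in $[0,2S]$.

\emph{Boundary data} is a deterministic real function $h$ on a nonempty set of admissible endpoint pairs. Let $\pi$ maximise $h+H$ over paths with these endpoints, and put
\[
g(\pi')=(h+H)(\pi)-(h+H)(\pi').
\]
W.o.p.\ all paths with $g\le2$ are regular, and all subpaths of all competing paths have $|H|=O(T)$. The estimates below are uniform in $h$.

For $[x-s,x+s]\subset[0,T]$, let $Z_{x,s}$ be the weight of a path on $[x-s,x]$ minus its weight on $[x,x+s]$. On a regular path,
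\begin{equation}\label{eq:Z}
Z_{x,s}(\pi')=2\pi'(x)-\pi'(x-s)-\pi'(x+s)+\Ot(s^{1/3}).
\end{equation}
Define
\[
\Gamma_{x,s}(\phi)=\max_{\pi'}\big\{\phi\,|Z_{x,s}(\pi')-Z_{x,s}(\pi)|-g(\pi')\big\}\ge0 .
\]

\begin{lemma}\label{lem:id}
For $s\ge L^{1/4}$ and $0<\phi\le L^{-5}$ we have $\phi^2s\le\E\Gamma_{x,s}(\phi)\le5\phi^2s$.
\end{lemma}

\begin{proof}
Multiply the Brownian increments by $\sqrt{1-\phi^2}\pm\phi$ on $[x-s,x]$ and by $\sqrt{1-\phi^2}\mp\phi$ on $[x,x+s]$. The squares of the two factors add up to $2$. In law, this is a time change that is common to all lanes and fixes $0$ and $T$. So the expected maximum does not change.

The new weight is $H\pm\phi Z_{x,s}-(1-\sqrt{1-\phi^2})U$, where $U$ is the weight on $[x-s,x+s]$. W.o.p.\ the maximisers, with and without the last term, have $g\le1$. They are then regular, so $U=(4+o(1))s$ for both. Off this event the last term changes the maximum by at most $\phi^2\sup|U|$. Hence
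\[
\E\max(h+H\pm\phi Z_{x,s})=\E\max(h+H)+(2+o(1))\phi^2s .
\]
Let $\Gamma_\pm\ge0$ be the maximum on the left minus the value of the same functional at $\pi$. Adding the two identities gives $\E(\Gamma_++\Gamma_-)=(4+o(1))\phi^2s$. Finally, $\Gamma_{x,s}(\phi)=\Gamma_+\vee\Gamma_-$.
\end{proof}

Let $A(J,\delta)$ be the event that two paths with $g\le\delta$ are disjoint on $J$.

\begin{lemma}\label{lem:tieup}
If $J\subset[0,T]$ has length $\ell\ge L^{1/2}$ and $L^{-20}\le\delta\le L^{-8}$, then $\P A(J,\delta)\le\delta\,\ell^{-1/3}L^\sigma$.
\end{lemma}

\begin{proof}
Let $s=\ell/k$ and $V=s^{2/3}k^{-3}/4$. Work on $A(J,\delta)$, off a negligible event. By Lemma \ref{lem:par} and \eqref{eq:Z}, some $Z_{x_i,s}$ differs by at least $2V$ on the two paths. On one of them it differs from $Z_{x_i,s}(\pi)$ by at least $V$. Then $\Gamma_{x_i,s}(2\delta/V)\ge\delta$. Lemma \ref{lem:id} and Markov's inequality bound the probability by $20k\delta s/V^2=320\,\delta k^{22/3}\ell^{-1/3}$.
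\end{proof}

\begin{lemma}\label{lem:tielow}
Let $T=L^{1+9\sigma}$, $W=L^{2/3-\sigma}$ and $\mathcal X=\{T/2-L,\,T/2,\,T/2+L\}$. With probability at least $\eta L^{-1/3}(\log n)^{-C}$, there is a path $\pi'$ with $g(\pi')\le\eta$ and $|\pi'(x)-\pi(x)|\ge W$ for some $x\in\mathcal X$.
\end{lemma}

\begin{proof}
Write $Z=Z_{T/2,L}$. Choose $V=L^{2/3}(\log n)^C$ so that the values of $Z$ on regular paths differ by at most $V$. Put $\phi=\eta/V$ and $\Gamma=\Gamma_{T/2,L}(\phi)$, and let $\pi'$ attain $\Gamma$. W.o.p.\ $\pi'$ is regular, and $g(\pi')\le\phi|Z(\pi')-Z(\pi)|\le\eta$. The exceptional event contributes negligibly to $\E\Gamma$.

Consider the six intervals of length $L/100$ that have an endpoint in $\mathcal X$. There are three cases.

(i) $|\pi'-\pi|\ge W$ at a point of $\mathcal X$. Then the event in the lemma occurs, and $\Gamma\le\eta$.

(ii) Case (i) fails, and $\pi'$ is disjoint from $\pi$ on one of the six intervals, say $J$. By \eqref{eq:Z}, $|Z(\pi')-Z(\pi)|\le5W$. So $\Gamma\le5\phi W$ and $A(J,5\phi W)$ occurs. By Lemma \ref{lem:tieup}, this case contributes $O(\phi^2W^2L^{\sigma-1/3})=o(\phi^2L)$ to $\E\Gamma$.

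(iii) The two paths meet in all six intervals. Cut them at six meeting times. On each of the five pieces in between, $\pi'$ loses a nonnegative weight against $\pi$, and these losses add up to at most $g(\pi')$.

For $x\in\mathcal X$, let $\pi^x$ be $\pi$ with the piece containing $x$ taken from $\pi'$. Put $\xi_x=Z_{x,L/100}(\pi^x)-Z_{x,L/100}(\pi)$. The weight differences on the left and right parts of this piece are $(\pm\xi_x-g(\pi^x))/2$. Therefore $|Z(\pi')-Z(\pi)|\le g(\pi')+\sum_x|\xi_x|$. Since $\sum_xg(\pi^x)\le g(\pi')$, we get
\[
\Gamma\le\tfrac12\sum_x\big(2\phi|\xi_x|-g(\pi^x)\big)\le\tfrac12\sum_x\Gamma_{x,L/100}(2\phi).
\]
By Lemma \ref{lem:id}, this case contributes at most $0.3\,\phi^2L$.

As $\E\Gamma\ge\phi^2L$, case (i) has probability at least $\phi^2L/(2\eta)=\eta L/(2V^2)$.
\end{proof}

\subsection{Forks and loops}
Divide the time axis into \emph{cells} of length $(\log n)^{-C}$. Choose $C$ so large that, for any two regular paths, every unit interval contains three consecutive cells on which both are constant.

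Give each slab an independent variable $y$, uniform on $[1,2]$. The \emph{gates} of a path are its points at times $y$ and $T-y$. For given gates and a cell midpoint $c$, let $\pi_{c,r}$ be the best path between the gates through $(c,r)$. In the next two definitions, $b$ is a real number, paths run between the given gates, and $M$ is a large absolute constant, fixed in Section \ref{sec:P}.

Let $T=L^{1+9\sigma}$. The gates carry a \emph{$b$-fork} if there are lanes $r_1\ne r_2$ and a cell $I$ within distance $1$ of $\mathcal X$, with midpoint $c$, such that:
\begin{itemize}
\item[(F1)] Each path of deficit at most $M\eta$ is constant on $I$, on lane $r_1$ or $r_2$. Any two such paths meet in $[3,T/4]$ and in $[3T/4,T-3]$.
\item[(F2)] Both $\pi_{c,r_i}$ have deficit at most $\eta$, and $|H'(\pi_{c,r_2})-H'(\pi_{c,r_1})-b|\le\eta$.
\end{itemize}

Next let $T=9\ell$ with $L^{1-\sigma}\le\ell\le2L^3$, and let $J=[4\ell,5\ell]$. The \emph{test cells} of $J$ are the cells within distance $1$ of the points $x_0,\dots,x_k$ of Lemma \ref{lem:par}. There are at most $L^\sigma$ of them. The gates carry a \emph{$b$-loop} if:
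\begin{itemize}
\item[(L1)] Two paths of deficit at most $M\eta$ are disjoint on $J$.
\item[(L2)] For the midpoint $c$ of some test cell, the two lanes with the largest $H(\pi_{c,r})$ give paths at distance at least $\ell/2$, and the difference of their $H'$-weights is within $M\eta$ of $\pm b$. Ties between lanes are broken by a fixed rule.
\end{itemize}

\begin{lemma}\label{lem:fork}
For any boundary data, the gates of the maximiser $\pi$ carry
\begin{enumerate}
\item a $b$-fork with probability at least $P_1=\eta^2L^{-5/6-5\sigma}$, provided $|b|\le L^{1/2-\sigma}$;
\item a $b$-loop with probability at most $P_2=\eta^2\ell^{-5/6}L^{3\sigma}$, for every $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path between the gates of $\pi$ extends along $\pi$ to a path whose value of $g$ equals its deficit. So (L1) implies $A(J,M\eta)$. Given $B$ and $y$, each difference in (L2) is Gaussian with variance at least $\ell$. So (L2) has conditional probability $O(L^\sigma\eta\ell^{-1/2})$. Lemma \ref{lem:tieup} now gives (2).

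For (1), we first create a margin. Let $I$ be a cell near $\mathcal X$ with neighbours $I^\pm$, and let $r_2-r_1\ge W/2$. Let $E(I,r_1,r_2)$ be the event that:
\begin{itemize}
\item $\pi$ follows one of the two lanes throughout the three cells, and a path with $g\le\eta$ follows the other;
\item all paths with $g\le2$ are regular, and all increments of $B$ over cells are at most $\log n$ in absolute value.
\end{itemize}
By Lemma \ref{lem:tielow}, the union of these events has probability at least $\eta L^{-1/3}(\log n)^{-C}$.

Add to $B_{r_1}$ and $B_{r_2}$ a drift of total size $2M\eta$ on each of $I^-$ and $I^+$. On $E(I,r_1,r_2)$ both paths gain $4M\eta$, and no path gains more. So no value of $g$ decreases. A path with $g\le M\eta$ after the shift was regular before it, and it visits $\{r_1,r_2\}$ in both $I^-$ and $I^+$. By regularity it visits the same lane both times, so it is constant on $I$.

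The shift therefore maps $E(I,r_1,r_2)$ into the following event $E'(I,r_1,r_2)$: all paths with $g\le M\eta$ follow $r_1$ or $r_2$ on $I$, and each of the two lanes is followed by a path with $g\le\eta$. The Cameron--Martin density is $\exp\Ot(\eta)$ on $E$, so $\P E'\ge\frac12\P E$. For fixed $I$ the events $E'$ are disjoint, and there are $\Ot(1)$ cells $I$. So their union has probability at least $\eta L^{-1/3}(\log n)^{-C}$.

Remove the events $A([3,T/4],M\eta)$ and $A([3T/4,T-3],M\eta)$. By Lemma \ref{lem:tieup} they have probability $O(\eta L^{-1/3-2\sigma})$, which is of smaller order. On what remains, (F1) holds. The two paths with $g\le\eta$ can be spliced with $\pi$ so as to pass through its gates, so both $\pi_{c,r_i}$ have deficit at most $\eta$.

W.o.p.\ these two paths are regular. They are $W/2$ apart at $c$, so their distance lies in $[L^{1-2\sigma},T]$. Given $B$ and $y$, the last condition in (F2) thus has probability at least a constant times $\eta T^{-1/2}$.
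\end{proof}

\subsection{Counting along all near-optimal paths}
A pair of gates is \emph{stable} if the following holds for all cell midpoints $c\in[3,T-3]$ and all lanes $r$. Any path $\pi'$ between the gates through $(c,r)$ with $H(\pi')\ge H(\pi_{c,r})-L^{-900}$ satisfies
\[
|H'(\pi')-H'(\pi_{c,r})|\le\eta,\qquad\dist(\pi',\pi_{c,r})\le1 .
\]

\begin{lemma}\label{lem:count}
Let a window contain $m\ge S/(2T)$ disjoint slabs of length $T$. In each slab, let some pairs of gates be \emph{marked}, according to a rule that depends only on that slab. Suppose that, for all boundary data, the gates of the maximiser are marked with probability in $[P_-,P_+]$.

Then w.o.p.\ the following holds for every path across the window that starts in lane $0$, has rise within $S^{4/5}$ of $S$, and has deficit at most $1$. The number of slabs in which its gates are marked lies between $(P_--L^{-40})m$ and $(P_++L^{-40})m$. The number in which they are not stable is at most $L^{-100}m$.
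\end{lemma}

\begin{proof}
Put $\delta=L^{-150}$ and $\kappa=L^{-50}$, and first consider one slab with any boundary data. Apply Lemma \ref{lem:noise} with $N\le L^5$. Except with probability $3\sqrt{N\delta/\kappa}$, all paths with $g\le\delta$ are at distance less than $\kappa$ from $\pi$. Being monotone, they then agree with $\pi$ at all times further than $\kappa$ from its jumps and from the ends of the slab. Since $y$ is independent and $\pi$ has at most $2T$ jumps, all these paths have the gates of $\pi$, except with probability $L^{-45}$.

Give a reward $\delta$ to paths with marked gates. By the above, the expected maximum rises by at most $\delta(P_++L^{-45})$. A penalty $\delta$ lowers it by at least $\delta(P_--L^{-45})$.

Now fix the endpoints in the window and condition on the environment outside the slabs. Restrict to paths that are admissible in every slab, which w.o.p.\ includes all paths in the statement. Let $\mathcal N$ count the slabs with marked gates. Let $\Phi_0$ and $\Phi_\pm$ be the maxima of $H$ and of $H\pm\delta\mathcal N$.

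Introduce the rewards or penalties one slab at a time. Given the other slabs, the rest of the window acts as boundary data. Hence
\[
\E\Phi_+-\E\Phi_0\le\delta m(P_++L^{-45}),\qquad \E\Phi_0-\E\Phi_-\ge\delta m(P_--L^{-45}).
\]
Truncating the optimal values between admissible slab endpoints at $\pm CT$ changes nothing w.o.p., and changes the expectations negligibly. The slabs are independent. So by the bounded differences inequality, each $\Phi$ is within $\Ot(T\sqrt m)=o(\delta mL^{-45})$ of its mean w.o.p. A path of deficit at most $1$ satisfies
\[
\Phi_0-\Phi_--1\le\delta\mathcal N\le\Phi_+-\Phi_0+1 ,
\]
which proves the first claim.

For the second, fix a slab and the lane of the left gate. Apply Lemma \ref{lem:noise} and Markov's inequality for every $c$, $r$ and right gate with rise at most $2T$. The probability that one of these gate pairs is unstable is at most $L^{-400}$. The lanes of the left gates of a path are nondecreasing and lie in $[0,2S]$. So the probability that some path has $i=\lceil L^{-100}m\rceil$ unstable slabs is, up to a negligible term, at most
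\[
\binom mi\binom{2S+i}{i}L^{-400i}\le\Big(\frac{3e^2mS}{i^2L^{400}}\Big)^i\le2^{-i}.\qedhere
\]
\end{proof}

\section{The words}\label{sec:W}

\subsection{Coupling with Brownian motions}
Let $\xi(x,y)\in\Z^2$ be the summary of a single pair of letters. Put $\mu(x)=\E\xi(x,Y_1)$ and
\[
\xi^\circ(x,y)=\xi(x,y)-\mu(x)-\mu(y)+\E\mu(X_1).
\]
The vector $\xi^\circ(X_1,Y_1)$ is centred given either letter, and its covariance is $\Sigma=\frac1{64}\left(\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right)$.

Choose a matrix $\Lambda$ with $\Lambda\Sigma\Lambda^{\top}=\mathrm{Id}$ whose first row is a positive multiple of $(1,t)$. Both $\Lambda$ and $\Lambda^{-1}$ are bounded uniformly in $t$. For a lattice path define
\[
(\widehat H,\widehat H')=w^{-1/2}\Lambda\Big(\sum_{\text{pairs}}\xi^\circ(X_{i+r},Y_i)-\sum_{\text{skipped }X_l}\mu(X_l)\Big).
\]
This is additive along the path. It differs from $w^{-1/2}\Lambda\sm$ by a vector that depends only on the endpoints and the words. So maximising $\widehat H$ is the same as maximising the score.

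Let time $x\in[0,D]$ correspond to the abscissa $\lfloor xw\rfloor$. Rounding the jump times turns a path of Section \ref{sec:B} into a lattice path. Every lattice path arises in this way, with any prescribed vertices on it, and we use the same name for both. Split $[0,D]$ into $D/S$ windows. Our choice of $\lambda$ gives $w\ge S^{60}$.

\begin{lemma}\label{lem:couple}
Fix a window and a lane $r_0$. The words can be coupled with $B,B'$ so that w.o.p.
\[
|\widehat H-H|\le1/S,\qquad|\widehat H'-H'|\le1/S
\]
for all paths on subintervals of the window with lanes in $[r_0,r_0+S^2]\cap[0,D]$.
\end{lemma}

\begin{proof}
We use Zaitsev's theorem \cite{Z}, in the form \cite[(1.1)]{BeM}. A sum of independent centred vectors in $\mathbb R^N$, each of norm at most $\beta$, can be coupled with a centred Gaussian vector of the same covariance. Under the coupling, their distance exceeds $u$ with probability at most $CN^2\exp(-cu/(N^2\beta))$.

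Divide the window into $O(S^9)$ equal intervals of length $\kappa\in[S^{-8}/2,S^{-8}]$. On each of them, collect the sums of $w^{-1/2}\Lambda\xi^\circ$ along all the lanes into one vector. Given $X$, these vectors are independent, and the theorem applies with $N=O(S^2)$ and $\beta=O(Sw^{-1/2})$.

Distinct lanes use distinct letters of $X$ in each column. So by bounded differences, w.o.p.\ the conditional covariance is $\kappa\,\mathrm{Id}$ up to entrywise errors $\Ot(w^{-1/2})$. Use the inequality $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$. It allows us to couple each vector with a $N(0,\kappa\,\mathrm{Id})$ vector, with error $\Ot(S^2w^{-1/4})$ w.o.p. Take these vectors as the Brownian increments and fill in with bridges.

Along any path the errors add up to $\Ot(S^{11}w^{-1/4})$. Inside one interval, both processes oscillate by $\Ot(S^{-4})$ on each lane, and a path has at most $S^2$ jumps. The skipped letters contribute $O(S^2w^{-1/2})$. All these terms are $o(1/S)$.
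\end{proof}

There are polynomially many windows and lanes. So any property of the words that holds w.o.p.\ under each coupling holds w.o.p.\ for all windows and entrance lanes at once.

\begin{lemma}\label{lem:slope}
W.o.p., every alignment whose $\widehat H$-weight is within $1$ of the maximum has rise $S+\Ot(S^{3/4})$ on every window.
\end{lemma}

\begin{proof}
Let $\widehat G$ be the maximum of $\widehat H$ across a window, between endpoints with rise $d$. For $d\le S^2$, Lemma \ref{lem:couple} and \eqref{eq:one} give $\widehat G=2\sqrt{Sd}+\Ot(\sqrt S)$. For $d>S^2$ there are at most $(n+1)^d$ paths. Hoeffding's inequality, given $X$, then yields $\widehat G\le\Ot(\sqrt{Sd})+O(dw^{-1/2})\le d/2$. In both cases
\[
\widehat G\le uS+d/u+\Ot(\sqrt S)\qquad\text{for all }0<u\le2 .
\]
Consider a union of consecutive windows, with total length $\ell$ and rise $d\le4\ell$. Summing the last bound and optimising over $u$ gives an upper bound on the passage time. Sharing the rise evenly among the windows gives a lower bound. Together they show that the passage time is $2\sqrt{\ell d}+\Ot(\ell S^{-1/2})$.

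Now bisect $[0,D]$ as in Lemma \ref{lem:reg}. The initial slope is $1$, and it changes by $\Ot(S^{-1/4})$ in each of the $O(\log n)$ generations.
\end{proof}

By Lemma \ref{lem:reg}, all these alignments are regular in each window, under the coupling attached to their entrance lane. Lemma \ref{lem:count} applies to the optimal ones.

\subsection{Changing letters}
From now on, the deficit of an alignment is measured in units of the score. Let $j$ be an integer with $\eta\sqrt w\le j\le L^{-\sigma}\sqrt w$.

Let $\cG$ be the set of word pairs for which the w.o.p.\ statements about the words in this section and the next hold. We include one more, which follows from bounded differences. For up to three distinct lanes and any interval of at most $w$ columns, each pattern $(X_{i+r},X_{i+r'},X_{i+r''},Y_i)$ occurs its expected number of times, up to $O(\sqrt w\log n)$.

An \emph{edit} takes the columns of a given cell that have prescribed letters $X_{i+r}$, $X_{i+r'}$ and $Y_i$. It selects a prescribed number of them, at most $10j$, uniformly at random. In those columns it changes $Y_i$ to another prescribed letter. We use two combinations of edits.

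\emph{Pinning} the lanes $\{r,r'\}$, possibly equal, at a cell $I$. In each of the two neighbouring cells, select $10j$ columns with $X_{i+r}=X_{i+r'}=\tC$ and change $Y_i$ from $\tG$ to $\tC$.

\emph{Tuning} the lanes $(r_1,r_2)$ in a cell $I$ by $\nu\in\Z^2$, where $|\nu|_1\le j$. In $|\nu_1|$ columns with $(X_{i+r_1},X_{i+r_2})=(\tA,\tC)$, change $\tT$ to $\tC$ if $\nu_1>0$, and $\tC$ to $\tT$ otherwise. In $|\nu_2|$ columns with $(X_{i+r_1},X_{i+r_2})=(\tC,\tA)$, change $\tT$ to $\tA$ if $\nu_2>0$, and $\tA$ to $\tT$ otherwise.

Tuning adds $\nu$ to the summary of every alignment that follows $r_2$ on $I$. It does not affect those that follow $r_1$ on $I$. It changes any score by at most $j$.

\begin{lemma}\label{lem:edit}
\begin{enumerate}
\item Fix a bounded number of edits whose cells and $X$-letters specify disjoint sets of columns. Let $K(\omega,\omega')$ be the probability that they turn the words $\omega$ into $\omega'$. Then $\sum_{\omega\in\cG}K(\omega,\omega')\le2$ for every $\omega'$.
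\item Let $\omega\in\cG$. Perform at most three pinnings on disjoint triples of cells, each with $r=r'$ or $|r-r'|\ge L^{1/10}$. Call an alignment \emph{faithful} if it follows one pinned lane throughout each triple, and suppose that some optimal alignment is faithful.

Then no value of $v$ changes, no deficit decreases, and faithful alignments keep their deficits. With probability $1-o(1)$, every alignment with new deficit at most $5j$ follows a pinned lane on each pinned cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Consider one edit of $i$ letters. Among the columns specified by the cell and by $X$, let $N$ count those with the old letter before the edit. Let $N'$ count those with the new letter after it. Both numbers are determined by $\omega'$. There are at most $\binom{N'}{i}$ preimages, each with transition probability $1/\binom Ni$.

If some preimage lies in $\cG$, then $N\ge w(\log n)^{-C}$ and $N'=N+\Ot(\sqrt w)$. The ratio is then at most $(1+\Ot(w^{-1/2}))^{10j}=1+o(1)$. Edits on disjoint sets of columns multiply.

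(2) Each changed letter adds $1$ to $z$ for faithful alignments and at most $1$ for the others, and it does not affect $v$. This gives the first assertions.

On an unpinned lane, a changed letter adds $1$, $-1$ or $0$, according as the letter of $X$ is $\tC$, $\tG$ or neither. Use the pattern counts and Hoeffding's inequality for sampling without replacement. With probability $1-o(1)$, the total gain on every unpinned lane over every subinterval of a cell is $\Ot(\sqrt j)$.

An alignment with new deficit at most $5j$ also had old deficit at most $5j$. So it uses $\Ot(1)$ lanes in each triple. If it avoided the pinned lanes in an edited cell, it would gain $o(j)$ there instead of $10j$, which is impossible. So it visits a pinned lane on both sides of the pinned cell. It must be the same lane on both sides, and monotonicity finishes the proof.
\end{proof}

\section{Optimality regions in the alignment model}\label{sec:P}

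\subsection{Proof of Theorem \ref{thm:den}(1)}
Let $t=p/q$, and define $b$ by $w^{-1/2}\Lambda(-p,q)^\top=(0,b)^\top$. Choose $\sigma$ so small that $L^{15\sigma}\le n^\varepsilon$. Then $|b|\le L^{1/2-\sigma}$. Fill each window with slabs of length $T=L^{1+9\sigma}$, and let $\gamma$ be an optimal alignment.

\emph{Step 1: forks in the words.} By Lemmas \ref{lem:fork}, \ref{lem:count} and \ref{lem:slope}, w.o.p.\ there are at least $P_1D/(4T)$ slabs in which the gates of $\gamma$ are stable and carry a $b$-fork.

In such a slab, let $\gamma_i$ be a best lattice path between the gates through $(c,r_i)$, extended by $\gamma$. Its Brownian weight between the gates is within $2/S$ of that of $\pi_{c,r_i}$. By (F1) it meets $\gamma$ on both sides, so we may take it equal to $\gamma$ outside $[3,T-3]$.

Stability and (F2) show that
\[
\nu=(-p,q)-\big(\sm(\gamma_2)-\sm(\gamma_1)\big)
\]
satisfies $|\nu|_1\le j:=\lceil C_1\eta\sqrt w\rceil$, for an absolute constant $C_1$ that does not depend on $M$. Choose $M$ so large that a score deficit of $5j$ is an $\widehat H$-deficit below $(M-1)\eta$. Then (F1) gives the following property of the words.
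\begin{itemize}
\item[$(*)$] Each $\gamma_i$ follows $r_i$ on $I$. Every alignment that agrees with $\gamma$ outside $[2,T-2]$ and has deficit at most $5j$ follows some $r_i$ on $I$, and scores at most as much as $\gamma_i$.
\end{itemize}
In particular, one of the $\gamma_i$ is optimal, and both have deficit at most $j$.

\emph{Step 2: creating a tie.} Let $\omega\in\cG$ be words for which $t$ is not critical, and choose one of these slabs. In each of $[2,3]$ and $[T-3,T-2]$, choose three consecutive cells on which $\gamma$ is constant. Pin its lane at the middle one, and call the two pinned cells \emph{anchors}.

With probability $1-o(1)$, every alignment with new deficit at most $5j$ agrees with $\gamma$ on both anchors. Its old deficit was no larger. Replacing its parts outside the anchors by those of $\gamma$ does not increase the old deficit. So by $(*)$ it follows some $r_i$ on $I$, and it still scores at most as much as $\gamma_i$.

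Now tune $(r_1,r_2)$ in $I$ by $\nu$, and call the resulting words $\omega'$. The summaries of $\gamma_1$ and $\gamma_2$ now differ by exactly $(-p,q)$, so their scores are equal. This common score is at least the optimum before tuning minus $j$. Alignments that had deficit above $5j$ stay at least $4j$ below that optimum. Hence $\gamma_1$ and $\gamma_2$ are both optimal for $\omega'$. Every optimal alignment agrees with $\gamma$ on the anchors and follows $r_1$ or $r_2$ on $I$.

\emph{Step 3: counting.} We claim that all optimal alignments for $\omega'$ have the same summary up to the midpoint of the left anchor. The initial segment of $\gamma$ up to that point is optimal for both $\omega$ and $\omega'$, and it gained the largest possible amount. So any segment that is optimal for $\omega'$ was optimal for $\omega$. Since $t$ was not critical, the two segments had the same $v$, and pinning does not change $v$. The claim follows.

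It follows that $\omega'$ determines the slab. Indeed, a tie created in an earlier slab would violate the claim for a later one. Given the slab, there are $\Ot(1)$ choices for the three cells. The optimal alignments for $\omega'$ then determine the lanes, up to the order of $r_1,r_2$. There are $O(j^2)$ choices for $\nu$.

All word pairs are equally likely. Summing the transition probabilities over $\omega$, slabs and $\omega'$, and using Lemma \ref{lem:edit}(1), we obtain
\[
\P\big(\cG\cap\{t\text{ is not critical}\}\big)\cdot\frac{P_1D}{8T}\le\Ot(j^2)=\Ot(\eta^2w).
\]
Since $P_1/T=\eta^2L^{-11/6-14\sigma}$, the result follows.\qed

\subsection{Proof of Theorem \ref{thm:den}(2)}
Choose $\sigma$ so that $L^{7\sigma}\le n^\varepsilon$. Negligible events can be ignored, since $R_n\le n+1$.

\emph{Step 1: large denominators.} There are at most $(n+1)^D$ alignments. By Hoeffding's inequality, w.o.p.\ their values of $v$ lie in an interval of length $\Ot(\sqrt{nD})=\Ot(D\sqrt w)$. The optimal score is convex in $t$ with slope $v$, and at a critical $p/q$ the slope jumps by at least $q$. So $\Ot(D/L)$ critical values have $q>L\sqrt w$. From now on $\sqrt{wL}\le q\le L\sqrt w$, which leaves at most $wL^2$ values of $t$.

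\emph{Step 2: bubbles.} Let $t$ be critical. Cut two optimal alignments with different summaries at their common vertices, and exchange one suitable piece. This gives a \emph{bubble}: optimal alignments $\gamma_1,\gamma_2$ that are disjoint on an interval and equal outside it, with $\Delta=\sm(\gamma_2)-\sm(\gamma_1)$ a nonzero multiple of $(-p,q)$.

If the bubble has length $u\le L^4$, it meets at most two windows. The bound on $H'$ in Lemma \ref{lem:reg} then gives
\begin{equation}\label{eq:size}
|\Delta|=\Ot\big(\sqrt{w(1+u)}\big).
\end{equation}
As $|\Delta|\ge\sqrt{wL}$, every bubble has length at least $L(\log n)^{-C}$.

Let $\ell_1\in[L^3,2L^3)$ be the length of a dyadic subinterval of $[0,D]$. Each bubble contains a dyadic interval $J$ of some length $\ell\in[L^{1-\sigma},\ell_1]$, such that either $\ell=\ell_1$ or the bubble is shorter than $4\ell$. Note that $J$ lies in a single window.

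By Lemma \ref{lem:par} and regularity, there is a test cell $I$ of $J$ such that both $\gamma_i$ are constant on $I$ and its neighbours, on lanes $r_1,r_2$ at least $L^{1/10}$ apart. Let $c$ be the midpoint of $I$.

Pin $\{r_1,r_2\}$ at $I$, and then tune by any $\nu\in\Z^2\cap[0,j/2]^2$. Suppose the pinning succeeds in the sense of Lemma \ref{lem:edit}(2). Then in the new words $\omega'$:
\begin{itemize}
\item $\gamma_i$ is a best alignment through $(c,r_i)$, and $\gamma_2$ is optimal;
\item both $\gamma_i$ score at least $4j$ more than any alignment through $(c,r)$ with $r\ne r_1,r_2$;
\item their scores differ by $\nu_1+t\nu_2$.
\end{itemize}
So $\omega'$ and $I$ determine the two lanes, up to order. They also determine $\nu$, because $j<q$.

Take $j=\lfloor L^{-\sigma}\sqrt w\rfloor$. There are at least $j^2/4$ choices of $\nu$ and at most $L^\sigma$ test cells. By Lemma \ref{lem:edit}(1),
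\begin{equation}\label{eq:crude}
\P\big(\cG\cap\{\text{a bubble at }t\text{ contains }J\}\big)=O(L^{3\sigma}/w).
\end{equation}
Sum this over $t$ and over the at most $D/L^3$ intervals of length $\ell_1$. The total is $O(DL^{3\sigma-1})$.

For $\ell<\ell_1$, attach to $J$ the concentric slab of length $T=9\ell$. A bubble that contains $J$ and is shorter than $4\ell$ lies in $[3,T-3]$. For each $\ell$, only $O(D/S)$ of these slabs fail to lie in a window. By \eqref{eq:crude}, they contribute $\Ot(DL^3/S)$ in total. We discard them.

\emph{Step 3: the remaining bubbles.} Fix $\ell<\ell_1$ and $\Delta$, which determines $t$. Define $b$ by $w^{-1/2}\Lambda\Delta=(0,b)^\top$, and take $j=\lceil\eta\sqrt w\rceil$. Let $F_J$ be the event that some bubble with vector $\Delta$ contains $J$ and is shorter than $4\ell$.

On $F_J\cap\cG$, repeat the operation of Step 2. This time also pin the common lane of $\gamma_1,\gamma_2$ at an anchor in $[2,3]$ and at an anchor in $[T-3,T-2]$. Every optimal alignment for $\omega'$ then follows these lanes on the anchors, so it can be spliced with $\gamma_1$ and $\gamma_2$ there. Hence $\omega'$ lies in the following event.
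\begin{itemize}
\item[$E_J$:] For every optimal alignment $\gamma$ there are $\gamma_1,\gamma_2$ that agree with $\gamma$ outside $[2,T-2]$, are disjoint on $J$ and have deficit at most $j$. For the midpoint $c$ of some test cell, they are best alignments through points $(c,r_1)$ and $(c,r_2)$. They beat all other lanes at $c$ by at least $4j$, and $|\sm(\gamma_2)-\sm(\gamma_1)-\Delta|_1\le j$.
\end{itemize}
The lanes and $\nu$ are again determined by $\omega'$ and the cells. There are $\Ot(L^\sigma)$ choices for the cells. Lemma \ref{lem:edit}(1) gives
\[
\P(F_J\cap\cG)\le\Ot(L^\sigma j^{-2})\,\P(E_J).
\]

Fix an optimal $\gamma$ and use the coupling of Lemma \ref{lem:couple}. If $E_J$ holds and the gates of $\gamma$ are stable, then they carry a $b$-loop, provided $M$ is large. Indeed, $\gamma_1$ and $\gamma_2$ give (L1). The margin $4j$ shows that $r_1,r_2$ are also the two best Brownian lanes at $c$, and stability then gives (L2).

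The slabs fall into nine families of disjoint slabs. Apply Lemmas \ref{lem:fork}(2) and \ref{lem:count} to each family in each window. W.o.p., at most $2P_2D/\ell$ of the events $E_J$ occur. Therefore
\[
\sum_J\P(F_J\cap\cG)\le\Ot\Big(\frac{L^\sigma}{\eta^2w}\cdot\frac{P_2D}{\ell}\Big)=\Ot\big(L^{4\sigma}D\,\ell^{-11/6}/w\big).
\]
By \eqref{eq:size}, only $\Ot(w\ell)$ vectors $\Delta$ need to be considered. Summing over them and over dyadic $\ell\ge L^{1-\sigma}$ gives $\Ot(DL^{-5/6+5\sigma})$. This dominates the contributions of Steps 1 and 2.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $1/2<a<1/2+10^{-7}$ and $\lambda_*=6(2a-1)/11$, so that $0<\lambda_*<10^{-6}$. For $L=n^{\lambda_*}$, both $wL$ and $DL^{-5/6}$ have order $n^\rho$. At most $wL$ fractions in $(0,1)$ have denominator below $\sqrt{wL}$. So Theorem \ref{thm:den}(2) gives $\E R_n=O(n^{\rho+\varepsilon})$ for every $\varepsilon>0$.

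For the lower bound, let $0<\varepsilon<\lambda_*$ and apply Theorem \ref{thm:den}(1) with $\lambda=\lambda_*-\varepsilon$. Each fraction with $q\le n^{-\varepsilon}\sqrt{wL}$ fails to be critical with probability $O(n^{-5\varepsilon/6})$. The number of such fractions has order $n^{\rho-3\varepsilon}$. By Markov's inequality, at least half of them are critical with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows.\qed

\begin{thebibliography}{99}
\bibitem{Bar} Yu.~Baryshnikov, GUEs and queues, \emph{Probab. Theory Related Fields} 119 (2001).
\bibitem{BSS} R.~Basu, V.~Sidoravicius and A.~Sly, Last passage percolation with a defect line and the solution of the slow bond problem, arXiv:1408.3464.
\bibitem{BeM} P.~Berthet and D.~M.~Mason, Revisiting two strong approximation results of Dudley and Philipp, \emph{IMS Lecture Notes Monogr. Ser.} 51 (2006), 155--172.
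\bibitem{Bh} M.~Bhatia, Geodesic switches and exceptional times in dynamical Brownian last passage percolation, arXiv:2510.27589.
\bibitem{BM} T.~Bodineau and J.~Martin, A universality property for last-passage percolation paths close to the axis, \emph{Electron. Comm. Probab.} 10 (2005).
\bibitem{Ch} S.~Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{FSS} D.~Fern\'andez-Baca, T.~Sepp\"al\"ainen and G.~Slutzki, Bounds for parametric sequence comparison, \emph{Discrete Appl. Math.} 118 (2002), 181--198.
\bibitem{GH} S.~Ganguly and A.~Hammond, The geometry of near ground states in Gaussian polymer models, arXiv:2010.05836.
\bibitem{GO} N.~Georgiou and J.~Ortmann, Optimality regions and fluctuations for Bernoulli last passage models, arXiv:1610.03103.
\bibitem{GW} P.~Glynn and W.~Whitt, Departures from many queues in series, \emph{Ann. Appl. Probab.} 1 (1991).
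\bibitem{GTW} J.~Gravner, C.~Tracy and H.~Widom, Limit theorems for height fluctuations in a class of discrete space and time growth models, \emph{J. Stat. Phys.} 102 (2001).
\bibitem{GBN} D.~Gusfield, K.~Balasubramanian and D.~Naor, Parametric optimization of sequence alignment, \emph{Algorithmica} 12 (1994), 312--326.
\bibitem{Ham} A.~Hammond, Exponents governing the rarity of disjoint polymers in Brownian last passage percolation, \emph{Proc. London Math. Soc.} 120 (2020).
\bibitem{HM} R.~Hauser and H.~Matzinger, Letter change bias and local uniqueness in optimal sequence alignments, arXiv:1304.6521.
\bibitem{HF} T.~Hwa and D.~S.~Fisher, Anomalous fluctuations of directed polymers in random media, \emph{Phys. Rev. B} 49 (1994).
\bibitem{KRS} A.~Krishnan, F.~Rassoul-Agha and T.~Sepp\"al\"ainen, Geodesic length and shifted weights in first-passage percolation, \emph{Comm. Amer. Math. Soc.} 3 (2023).
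\bibitem{LR} M.~Ledoux and B.~Rider, Small deviations for beta ensembles, \emph{Electron. J. Probab.} 15 (2010).
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991, Chapter 3.
\bibitem{Pi} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{TW} C.~Tracy and H.~Widom, Distribution functions for largest eigenvalues and their applications, \emph{Proc. ICM} (Beijing, 2002), Vol.~I.
\bibitem{V} C.~Vinzant, Lower bounds for optimal alignments of binary sequences, arXiv:0807.0051.
\bibitem{Z} A.~Yu.~Zaitsev, Estimates of the L\'evy--Prokhorov distance in the multivariate central limit theorem for random variables with finite exponential moments, \emph{Theory Probab. Appl.} 31 (1987).
\end{thebibliography}
\end{document}
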